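# On Strong Duality for Infinite Network Matrices with Unit Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider infinite covering and packing linear programs with a 0/1 matrix, finitely many non-zeros in each row, and all costs and right-hand sides equal to one. Columns may have infinitely many non-zeros, and the index sets may have any cardinality. We prove that the two programs have 0/1 solutions satisfying complementary slackness if all finite truncations are network matrices, or if all are totally balanced. In particular, every family of finite directed paths in an oriented tree contains arc-disjoint paths from which one arc each can be chosen to meet the whole family. The case of a star is Aharoni's infinite König theorem, which our proof uses. We also show that total unimodularity alone is not enough: complementary slackness fails for a countable network matrix with at most three non-zeros per row, unit costs, and right-hand sides in $\{1,2\}$.

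## 1 Introduction

For finite linear programs (LPs), duality holds for all data, and conditions such as total unimodularity are needed only for integrality. For infinite packing and covering LPs, both objective values are typically infinite. The informative form of duality is then the existence of solutions satisfying complementary slackness, and such solutions need not exist.

Rademacher, Toriello and Vielma [13] proved that they do exist when every row and every column of the matrix has finitely many non-zeros. They suggested that discrete structure might take the place of this assumption. The model is Aharoni's theorem [1], which gives complementary slackness for all bipartite graphs, whatever their degrees. However, Hollom and Randall Shaw [9] recently showed that duality can fail with three non-zeros per row. This raises the question of whether the classical integral matrices behave like bipartite graphs or like general hypergraphs.

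In this paper we answer this question for two such classes, when rows are finite and all costs and right-hand sides equal one. The first consists of the network matrices, the basic examples of totally unimodular matrices. The second consists of the incidence matrices of subtrees of a tree, and includes the totally balanced matrices. For both we prove that integral solutions satisfying complementary slackness exist, with no restriction on the columns, on the cardinality, or on the maximum length of a row (Theorem 16). The first case is a multicommodity duality theorem of Erdős–Menger type for oriented trees (Corollary 17).

Both results follow from one theorem about matrices assembled from bipartite graphs along a tree (Theorem 6). In the finite case one solves such a problem from the leaves upward, but an infinite tree may have no leaves. Compactness does not help either, because the dual weight on an infinite column can vanish in a limit of truncations. We instead approximate solutions along the ordinals, and at each limit ordinal we splice together infinitely many earlier approximations.

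We also show that the restriction on the right-hand side cannot be removed: complementary slackness fails for network matrices once the value two is allowed (Theorem 18). We do not settle the case of general integer costs, nor that of all totally unimodular matrices with unit data.

Section 2 gives definitions and reviews earlier work. Section 3 proves the general duality theorem, and Section 4 applies it to network and subtree matrices. Section 5 contains the counterexample.

## 2 Definitions and Previous Work

We assume the axiom of choice. A sum of non-negative numbers is the supremum of its finite partial sums.

**Definition 1** (CS Optimality [13]). For arbitrary sets $I,J$ and non-negative $A=(a_{ij})$, $b$ and $c$, consider

$$
(P)\quad \inf \sum_{j\in J}c_jx_j \quad\text{s.t.}\quad \sum_{j\in J}a_{ij}x_j\ge b_i\ \ \forall i\in I,\quad x\ge0,
$$

$$
(D)\quad \sup \sum_{i\in I}b_iy_i \quad\text{s.t.}\quad \sum_{i\in I}a_{ij}y_i\le c_j\ \ \forall j\in J,\quad y\ge0 .
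$$

A feasible pair $(x,y)$ is *CS optimal* if constraint $i$ of (P) is tight whenever $y_i>0$, and constraint $j$ of (D) is tight whenever $x_j>0$.

Outside Section 5 we make the following assumption.

**Assumption 1.** The matrix $A$ has 0/1 entries, each row has a finite and non-empty support, and all entries of $b$ and $c$ equal one.

We identify a row with its support and discard repeated rows, so that $I$ is a family of finite subsets of $J$. A *matching* is a set of pairwise disjoint rows, and a *cover* is a set of columns meeting every row. The 0/1 CS optimal pairs are then the incidence vectors of the following objects.

**Definition 2** (König Pair). A cover $C$ and a matching $M$ form a *König pair* $(C,M)$ if each row of $M$ contains exactly one column of $C$, and each column of $C$ lies in a row of $M$.

We need the following theorem, in which the rows are edges and the columns are vertices.

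**Theorem 3** (Aharoni [1]). *Every bipartite multigraph, of any cardinality, has a König pair.*

As in [13], we express discrete structure through finite truncations.

**Definition 4.** For finite $U\subseteq J$, the *truncation* $A(U)$ has column set $U$, and its rows are the rows of $A$ contained in $U$. A finite 0/1 matrix is

i) a *network matrix* if its columns can be identified with the arcs of an oriented forest so that each row is a directed path;

ii) a *subtree matrix* if its columns can be identified with the nodes of a forest so that each row induces a connected subgraph.

Network matrices are totally unimodular [14, Chapter 19], where the transposed convention is used. A 0/1 matrix is *totally balanced* if no submatrix is the incidence matrix of a cycle of length at least three. Every finite totally balanced matrix is a subtree matrix [10].

The countable case of Theorem 3 is due to Podewski and Steffens [12]. The theorem has been extended to weighted bipartite graphs [5], to fractional matchings in general graphs [7], and to Menger's theorem [3]. Aharoni and Ziv [7] also treat families of intervals. Aharoni and Holzman [4] study the effect of edge sizes and degrees on duality, and their compactness argument underlies [13]. Aharoni and Loebl [6] prove a duality theorem for chordal graphs without infinite cliques, which covers finite subtrees when each node lies in only finitely many of them.

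Aharoni [2, Problem 6.7] asked whether a hypergraph has a König pair whenever all its finite subhypergraphs do. Gollin and Heuer [8, Conjecture 6.2] formulated the version for finite edges. Theorem 16 gives an affirmative answer for the two classes of Definition 4. In the other direction, [9] constructs a 3-uniform hypergraph in which every matching can be improved by a finite exchange, and notes that the same holds for fractional matchings.

Our proof borrows two ideas. The decomposition in Section 3 is a rooted form of the clique separator decomposition of path families [11]. Waves, and the idea of taking their union, come from [3, 12]. Here, however, the waves being united come from different approximations to the problem.

## 3 LP Duality

We prove duality for matrices with the following structure.

**Definition 5** (Bipartite Decomposition). A *bipartite decomposition* of $A$ consists of a set of *blocks* and a partition of $J$ into possibly empty sets $L_t$ and $R_t$, two for each block $t$. We write $J_t=L_t\cup R_t$, and say that a row *meets* $t$ if it meets $J_t$. Each block $s$ either is a *root* or has a *parent column* $p(s)\in J$. If $p(s)\in J_t$, then $s$ is a *child* of $t$. We require the following.

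i) Every block is reached from a root by passing to a child finitely many times.

ii) Every row $e$ has a designated *top block* $t$, which it meets, with $|e\cap L_t|\le1$ and $|e\cap R_t|\le1$.

iii) If $e$ meets a block $s$ other than its top block, then $s$ is not a root, $p(s)\in e$, and $e\cap J_s$ is a single column of $R_s$. In this case $e$ *enters* $s$.

Let $I_t$ be the set of rows with top block $t$, and let $E_t$ be the set of rows entering $t$. Every block that a row enters is a descendant of its top block, and $E_t=\varnothing$ if $t$ is a root.

**Theorem 6.** *Under Assumption 1, if $A$ has a bipartite decomposition, then it has a König pair.*

The rest of this section proves Theorem 6. We may assume that each row of $I_t$ meets both $L_t$ and $R_t$. Indeed, if a row misses one side, add to that side a new column belonging to this row alone. If a König pair of the enlarged matrix has the new column in its cover, replace it by the other column of that row in $J_t$. These replacements give a König pair of $A$.

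Thus $I_t$ is the edge set of a bipartite multigraph with sides $L_t$ and $R_t$. For $W\subseteq I_t$, let $L(W)$ and $R(W)$ be the sets of ends of its edges on the two sides, and let $J(W)=L(W)\cup R(W)$.

### 3.1 Requests and Plans

Suppose a set $N_s\subseteq E_s$ is given for each child $s$ of a block $t$. A row $e\in I_t\cup E_t$ is *$N$-open* at $t$ if $e\in N_s$ for every child $s$ of $t$ that $e$ enters. This depends only on the sets $N_s$ with $p(s)\in e$, and it is preserved when those sets are enlarged. We omit "at $t$" when the block is clear.

A *request* at $t$ is a pair $(O,F)$ with $F\subseteq O\subseteq E_t$ and $|F|\le1$. It asks $t$ and its descendants to cover every entering row outside $O$, and to leave room in the matching for the row in $F$, if there is one.

**Definition 7** (Plan). A *plan* for a request $(O,F)$ at $t$ is a triple $(C,M,N)$, where $C\subseteq J_t$, $M\subseteq I_t$, and $N_s\subseteq E_s$ for each child $s$ of $t$, such that:

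- **(P1)** No two rows of $M\cup F$ share a column of $J_t$. Each row of $M$ contains exactly one column of $C$, and each column of $C$ lies in a row of $M$.
- **(P2)** Every row of $M\cup F$ is $N$-open.
- **(P3)** Every $N$-open row of $I_t\cup(E_t\setminus O)$ meets $C$.

The plan *passes* to each child $s$ the pair $(N_s,(M\cup F)\cap E_s)$.

The passed pair is a request, by (P2) and because all rows of $E_s$ contain $p(s)$. We measure by an ordinal how long the passing of requests can be continued.

**Definition 8** (Level). By recursion on the ordinal $\beta$, a request *has level* $\beta$ if, for every $\gamma<\beta$, it has a plan all of whose passed requests have level $\gamma$. A set $O\subseteq E_t$ is *$\beta$-valid* if $(O,F)$ has level $\beta$ for every $F\subseteq O$ with $|F|\le1$.

Every request has level $0$, and a request of level $\beta$ has all smaller levels. Hence a request has level $\gamma+1$ exactly when it has a plan whose passed requests have level $\gamma$. It has a limit level $\lambda$ exactly when it has all levels below $\lambda$.

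A plan for $(O,F)$ is also a plan for $(O',F)$ whenever $O\subseteq O'\subseteq E_t$. Since $|F|\le 1$, this gives

$$
\text{the union of a non-empty collection of $\beta$-valid subsets of $E_t$ is $\beta$-valid.}\tag{1}
$$

The next lemma reduces Theorem 6 to the existence of valid sets.

**Lemma 9.** *If every root has a $\beta$-valid set for every ordinal $\beta$, then $A$ has a König pair.*

*Proof.* The sets of requests of level $\beta$ decrease with $\beta$. So for some $\beta$, every request of level $\beta$ has level $\beta+1$, and therefore has a plan whose passed requests again have level $\beta$. By hypothesis, the request $(\varnothing,\varnothing)$ has level $\beta$ at each root. Starting from these requests, choose such plans recursively. Every block $t$ receives a request $(O_t,F_t)$ and a plan with first components $C_t$ and $M_t$. Let $C=\bigcup_tC_t$ and $M=\bigcup_tM_t$.

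If $e\in M$ enters $s$, then $F_s=\{e\}$, by induction on the distance from the top block of $e$ to $s$. Thus all rows of $M$ meeting $s$ lie in $M_s\cup F_s$, and (P1) shows that $M$ is a matching. It also shows that each column of $C$ lies in a row of $M$. A row of $M$ has exactly one column of $C$ in its top block. It has none in a block $s$ that it enters, because the columns of $C_s$ lie in rows of $M_s$.

Suppose a row $e$ misses $C$. By (P3) it is not open at its top block, so $e\in E_s\setminus O_s$ for some child $s$. By (P3) again, $e\in E_{s'}\setminus O_{s'}$ for some child $s'$ of $s$, and so on. Then $e$ meets infinitely many blocks, contrary to Assumption 1. $\square$

### 3.2 Waves

We use Theorem 3 in the following standard form.

**Lemma 10.** *A bipartite multigraph with sides $L$ and $R$ has a König pair $(C,M)$ such that, for each $r\in R\setminus C$, there is a König pair $(C,M_r)$ in which $r$ is unmatched.*

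*Proof.* Take a König pair $(C_0,M)$. Let $Z\subseteq R$ consist of the ends of the finite $M$-alternating paths of even length that start at an unmatched vertex of $R$. Paths of length zero are included. Let $Y$ be the set of neighbors of $Z$.

Induction along these paths gives $Z\cap C_0=\varnothing$. Hence $Y\subseteq C_0$, so every vertex of $Y$ is matched. An edge of $M$ meets $Y$ if and only if it meets $Z$, and every vertex of $R\setminus Z$ is matched. Therefore $C=Y\cup(R\setminus Z)$ forms a König pair with $M$.

For $r\in Z$, obtain $M_r$ by switching $M$ along a path that witnesses $r\in Z$. Every edge of this path joins $Y$ to $Z$, so $(C,M_r)$ is a König pair. $\square$

To construct valid sets by induction, we must be able to find them inside prescribed sets $Q_t\subseteq E_t$. A wave is a partial plan that covers the open entering rows outside $Q_t$. In return, the children below the wave may use valid sets larger than the prescribed ones.

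**Definition 11** (Wave). Let $Q=(Q_t)$ be a family with $Q_t\subseteq E_t$ for every block $t$. A *$\beta$-wave for $Q$* at $t$ is a pair $(W,N)$, where $W\subseteq I_t$ is a matching of the multigraph at $t$ and $N_s\subseteq E_s$ for each child $s$, such that:

- **(W1)** If $p(s)\in J(W)$, then $N_s$ is $\beta$-valid and contains $Q_s$. Otherwise $N_s=Q_s$.
- **(W2)** Every row of $W$ is $N$-open.
- **(W3)** Every $N$-open row of $I_t$ that meets $L(W)$ also meets $R(W)$.
- **(W4)** Every $Q$-open row of $E_t\setminus Q_t$ meets $R(W)$.

The following lemma completes a wave to a plan and gains one level.

**Lemma 12.** *Let $(W,N)$ be a $\gamma$-wave for $Q$ at $t$, and let $V_s\subseteq Q_s$ be $\gamma$-valid for each child $s$. Then there is a matching $X\subseteq I_t$ of $V$-open rows such that:*

*i) every $V$-open row of $I_t$ that meets $L(X)$ also meets $R(W)\cup R(X)$;*

*ii) the set $O$ of $V$-open rows of $E_t$ that miss $R(W)\cup R(X)$ is $(\gamma+1)$-valid and contained in $Q_t$.*

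*Proof.* Let $G$ be the bipartite multigraph on $J_t\setminus J(W)$ whose edges are the $V$-open rows of $I_t$ that miss $J(W)$. Take $(C,M)$ from Lemma 10, and let $X$ consist of the edges of $M$ that meet $C\cap R_t$. Then $R(X)=C\cap R_t$ and $L(X)\cap C=\varnothing$.

A $V$-open row of $I_t$ that meets $L(X)$ and misses $R(W)$ is an edge of $G$. It meets $C$, and hence $R(X)$. This proves i).

Every $V$-open row is $Q$-open, so (W4) gives $O\subseteq Q_t$. Let $F\subseteq O$ with $|F|\le1$. If $F=\varnothing$, put $M'=M$. If $F=\{e\}$, the column $r$ of $e$ in $R_t$ is a vertex of $G$ outside $C$, and we put $M'=M_r$. Let $N'_s=N_s$ if $p(s)\in J(W)$, and $N'_s=V_s$ otherwise. We claim that

$$
\bigl(C\cup R(W),\ M'\cup W,\ N'\bigr)
$$

is a plan for $(O,F)$.

Condition (P1) holds by construction. Condition (P2) holds by (W2), and because the rows of $M'\cup F$ are $V$-open and miss $J(W)$.

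For (P3), let $e\in I_t\cup(E_t\setminus O)$ be $N'$-open and miss $R(W)$. Since $N'_s\subseteq N_s$ for every child $s$, the row $e$ is $N$-open. If $e\in I_t$, it misses $L(W)$ by (W3). If $e\in E_t$, it misses $L_t$ altogether. In both cases $e$ misses $J(W)$, so it is $V$-open. In the first case it is an edge of $G$ and meets $C$. In the second it meets $R(X)\subseteq C$, because $e\notin O$.

Every $N'_s$ is $\gamma$-valid, so all passed requests have level $\gamma$. This proves ii). $\square$

We now come to the main step. At a limit ordinal we repeatedly discard rows that are available only at a bounded level. We then show that the discarded rows can be covered simultaneously.

**Proposition 13.** *If every block has a $\beta$-wave for $Q$, then for every block $t$ some subset of $Q_t$ is $\beta$-valid.*

*Proof.* We use induction on $\beta$, for all families $Q$ at once. For $\beta=0$ take the empty set. A $(\gamma+1)$-wave is a $\gamma$-wave. So for $\beta=\gamma+1$, the induction hypothesis supplies $\gamma$-valid sets $V_s\subseteq Q_s$, and Lemma 12 ii) gives the conclusion.

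Now let $\lambda$ be a limit ordinal. Suppose the proposition holds below $\lambda$, and every block has a $\lambda$-wave for $Q$. Define families $Q^\alpha$ for ordinals $\alpha$, and $V^{\alpha,\gamma}$ for $\gamma<\lambda$, by

$$
Q^0=Q,\qquad
V^{\alpha,\gamma}_t=\bigcup\{O\subseteq Q^\alpha_t: O\text{ is $\gamma$-valid}\},\qquad
Q^{\alpha+1}_t=\bigcap_{\gamma<\lambda}V^{\alpha,\gamma}_t,
$$

taking intersections at limit ordinals $\alpha$. Order the pairs $\xi=(\alpha,\gamma)$ lexicographically, which is a well-ordering. For every block $s$,

$$
V^\xi_s\subseteq V^\eta_s\subseteq Q^0_s\ \text{ if }\eta\le\xi,
\qquad
Q^\alpha_s\subseteq V^{\alpha',\gamma}_s\ \text{ if }\alpha'<\alpha.\tag{2}
$$

The families $Q^\alpha$ decrease, so $Q^{\alpha^*+1}=Q^{\alpha^*}$ for some $\alpha^*$.

*Claim.* For every $\alpha\le\alpha^*$ and $\beta<\lambda$, every block has a $\beta$-wave for $Q^\alpha$.

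When the claim holds for $\alpha$, the induction hypothesis and (1) show that $V^{\alpha,\gamma}_t$ is $\gamma$-valid for all $t$ and all $\gamma<\lambda$. For $\alpha=\alpha^*$, all these sets equal $Q^{\alpha^*}_t$. This set is therefore a $\lambda$-valid subset of $Q_t$, as required.

It remains to prove the claim, which we do by induction on $\alpha$. The construction is the same at every block, so fix $t$ and a $\lambda$-wave $(W^0,N^0)$ for $Q^0$ at $t$. We will construct waves with matchings $W^{\alpha,\beta}$.

Once the waves for some $\alpha$ have been constructed at all blocks, we may apply Lemma 12, for each $\xi=(\alpha,\gamma)$, to the wave with matching $W^\xi$ and the valid sets $V^\xi_s$. Call the resulting matching $X^\xi$ and the resulting set $O^\xi$. The latter is a $(\gamma+1)$-valid subset of $Q^\alpha_t$, so

$$
O^{\alpha,\gamma}\subseteq V^{\alpha,\gamma+1}_t.\tag{3}
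$$

As part of the induction we maintain

$$
R(W^{\alpha,\beta})=R(W^0)\cup\bigcup_{\xi\in\Sigma(\alpha,\beta)}R(X^\xi),
\qquad
\Sigma(\alpha,\beta)=\{(\alpha',\gamma):\alpha'<\alpha,\ \beta\le\gamma<\lambda\}.\tag{4}
$$

*Construction.* Fix $\alpha$ and $\beta$, and write $\Sigma=\Sigma(\alpha,\beta)$. For $\xi\in\Sigma$, put

$$
K^\xi=R(W^0)\cup\bigcup_{\eta\in\Sigma,\ \eta\le\xi}R(X^\eta).
$$

If $\xi=(\alpha',\gamma)\in\Sigma$, then every pair in $\Sigma(\alpha',\gamma)$ belongs to $\Sigma$ and precedes $\xi$. By (4) for $\xi$,

$$
R(W^\xi)\cup R(X^\xi)\subseteq K^\xi.\tag{5}
$$

Together with Lemma 12 i), this shows that

$$
\text{every $V^\xi$-open row of $I_t$ that meets $L(X^\xi)$ also meets $K^\xi$.}\tag{6}
$$

Call a row of $X^\xi$, where $\xi\in\Sigma$, *retained* if it misses $R(W^0)$ and misses $R(X^\eta)$ for all $\eta\in\Sigma$ with $\eta<\xi$. Let $W=W^{\alpha,\beta}$ consist of $W^0$ and all retained rows. Then (4) holds, and no two rows of $W$ share a column of $R_t$.

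We check that they do not share a column of $L_t$ either. Let $e$ be retained from $X^\xi$. It is $V^\xi$-open, so by (2) it is $V^\eta$-open for every earlier $\eta\in\Sigma$. It misses $K^\eta$, so by (6) it misses $L(X^\eta)$. It is also $Q^0$-open, hence $N^0$-open, and it misses $R(W^0)$. By (W3) for $W^0$, it misses $L(W^0)$. Since $W^0$ and each $X^\xi$ are matchings, so is $W$.

For each child $s$ of $t$, define

$$
N_s=\begin{cases}
N^0_s&\text{if }p(s)\in J(W^0),\\
V^\xi_s&\text{if $p(s)$ lies in a row retained from }X^\xi,\\
Q^\alpha_s&\text{otherwise.}
\end{cases}
$$

We verify that $(W,N)$ is a $\beta$-wave for $Q^\alpha$.

*Conditions (W1) and (W2).* In the first two cases, $N_s$ is valid at a level at least $\beta$. It contains $Q^\alpha_s$, by (W1) for $W^0$ and by (2). The rows of $W^0$ are $N^0$-open and those of $X^\xi$ are $V^\xi$-open, so all rows of $W$ are $N$-open.

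*Condition (W3).* Suppose an $N$-open row $e\in I_t$ has columns $\ell\in L(W)$ and $r\in R_t\setminus R(W)$. For a child $s$ with $p(s)=r$ we have $N_s=Q^\alpha_s$. This set is contained in $N^0_s$, and in $V^\xi_s$ for every $\xi\in\Sigma$.

If $\ell\in L(W^0)$, it follows that $e$ is $N^0$-open, and so $r\in R(W^0)$. If $\ell$ lies in a row retained from $X^\xi$, it follows that $e$ is $V^\xi$-open, and so $r\in K^\xi$ by (6). Both conclusions contradict $r\notin R(W)$.

*Condition (W4).* Let $e\in E_t\setminus Q^\alpha_t$ be $Q^\alpha$-open. If $e\notin Q^0_t$, then $e$ is a $Q^0$-open row of $E_t\setminus Q^0_t$, so it meets $R(W^0)$.

Otherwise $e\in Q^{\alpha'}_t\setminus Q^{\alpha'+1}_t$ for some $\alpha'<\alpha$. The sets $V^{\alpha',\gamma}_t$ decrease with $\gamma$, so we can choose $\gamma$ with $\beta\le\gamma<\lambda$ and $e\notin V^{\alpha',\gamma+1}_t$. Put $\xi=(\alpha',\gamma)\in\Sigma$. By (3), $e\notin O^\xi$, while by (2), $e$ is $V^\xi$-open. The definition of $O^\xi$ now shows that $e$ meets $R(W^\xi)\cup R(X^\xi)$. By (5), it meets $R(W)$.

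This proves the claim and the proposition. $\square$

*Proof of Theorem 6.* Take $Q_t=E_t$ for every block. Then $W=\varnothing$, with $N_s=E_s$, is a $\beta$-wave for $Q$ at every block and for every $\beta$. Apply Proposition 13 and then Lemma 9. $\square$

## 4 Application to Network and Subtree Matrices

We first pass from representations of the truncations to a representation of the whole matrix.

**Lemma 14.** *Suppose Assumption 1 holds. If every truncation of $A$ is a network matrix, then $J$ is the arc set of an oriented forest in which each row is a directed path. If every truncation is a subtree matrix, then $J$ is the node set of a forest in which each row induces a connected subgraph.*

*Proof.* Choose a representing forest for each truncation $A(U)$. Take an ultrafilter on the finite subsets of $J$ that contains $\{U:U\supseteq U_0\}$ for each finite $U_0$. Say that a statement holds for *most* $U$ if it holds on a member of this ultrafilter.

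In the first case, give each column a head and a tail, and identify two such ends if they coincide for most $U$. A cycle in the resulting digraph involves finitely many identifications. It would therefore give a closed trail in most of the chosen forests, which is impossible. Each row has finitely many orderings, so one ordering is a directed path for most $U$. It is then a directed path in the limit forest.

In the second case, join two columns if they are adjacent for most $U$. On each finite set of columns, the resulting graph agrees with most of the chosen forests. Hence it has no cycle, and each row induces a connected subgraph. $\square$

Rooting these forests gives the structure required in Section 3.

**Lemma 15.** *In both cases of Lemma 14, $A$ has a bipartite decomposition.*

*Proof.* Choose a root node in each component of the forest.

In the first case, the blocks are the nodes, and $J_t$ consists of the arcs joining $t$ to its children. For a non-root node $t$, let $p(t)$ be the arc joining $t$ to its parent. One side of $J_t$ consists of the arcs directed into $t$, and the other of those directed out of $t$. We let $R_t$ be the side whose arcs form a directed path with $p(t)$, choosing either side at a root.

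The top block of a directed path is its node closest to the root. There the path uses at most one incoming and one outgoing arc. If it uses an arc of $J_s$ for another node $s$, then it uses $p(s)$ and exactly one arc of $J_s$, and that arc lies in $R_s$.

In the second case, each node $j$ is a block with $R_j=\{j\}$ and $L_j=\varnothing$, and $p(j)$ is its parent node. The top block of a row is its node closest to the root. Every other node of the row has its parent in the row. $\square$

Lemmas 14 and 15 and Theorem 6 give our main result.

**Theorem 16.** *Suppose Assumption 1 holds, with $I$ and $J$ of arbitrary cardinality. If every truncation of $A$ is a network matrix, or every truncation is a subtree matrix, then (P)/(D) has a CS optimal pair with values in $\{0,1\}$. In particular, this holds if $A$ is totally balanced.*

In the language of multicommodity flows, the first case reads as follows.

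**Corollary 17.** *Let $T$ be an oriented tree and $\mathcal S$ a set of source–sink pairs of distinct nodes, both of arbitrary cardinality. There are arc-disjoint directed paths, each joining a pair of $\mathcal S$, and a choice of one arc from each path, such that deleting the chosen arcs leaves no directed path from any source to its sink.*

When $T$ is a star, this is Theorem 3.

The solutions in Theorem 16 are also optimal in the strong sense studied in [2, 9]. If $(C,M)$ is a König pair, then

$$
|M'\setminus M|\le|M\setminus M'|\qquad\text{and}\qquad |C\setminus C'|\le|C'\setminus C|
$$

for every matching $M'$ and every cover $C'$. For the first inequality, send a row of $M'\setminus M$ to one of its columns in $C$, and then to the row of $M$ containing that column. For the second, send a column of $C\setminus C'$ to a column of $C'$ in its row of $M$. Both maps are injections into the required sets.

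## 5 General Right-Hand Sides

For finite network matrices, integral duality holds for all integer data. The next theorem shows that in infinite dimensions even fractional duality can fail. The construction makes a constraint available on every finite interval of a ray, but not on the whole ray. It is inspired by van der Zypen's example [15] and by the simulation of long edges with chains of short ones in [9].

**Theorem 18.** *There is a countable 0/1 matrix $A$, whose rows are directed paths of at most three arcs in an oriented tree, and a vector $b$ with entries in $\{1,2\}$, such that (P)/(D) with unit costs has no CS optimal pair.*

*Proof.* We first allow costs in $\{1,2\}$. Take a directed ray with nodes $1,2,\dots$, and let $z_k$ be the variable of the arc from $k$ to $k+1$. For $n\ge1$ and $1\le k\le n+1$, attach two leaf arcs at node $k$: an incoming arc with variable $u^n_k$ and an outgoing arc with variable $w^n_k$. Arcs of the ray cost one and leaf arcs cost two. The constraints are

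$$
u^n_k+w^n_k\ge1\qquad(1\le k\le n+1),\tag{7}
$$

$$
u^n_k+z_k+w^n_{k+1}\ge2\qquad(1\le k\le n).\tag{8}
$$

Let $h^n_k$ and $g^n_k$ be the dual variables of (7) and (8). Set $g^n_k=0$ for $k=0$ and for $k>n$. The dual constraints of $z_k$, $u^n_k$ and $w^n_k$ are, respectively,

$$
\sum_n g^n_k\le1,\qquad h^n_k+g^n_k\le2,\qquad h^n_k+g^n_{k-1}\le2.\tag{9}
$$

Suppose there is a CS optimal pair. One of $u^n_k$ and $w^n_k$ is positive, so its dual constraint is tight. This gives $h^n_k\ge1$, and hence $u^n_k+w^n_k=1$. Comparing the last two constraints in (9) then yields, for $1\le k\le n+1$,

$$
g^n_k>g^n_{k-1}\ \Rightarrow\ w^n_k=0,
\qquad
g^n_k<g^n_{k-1}\ \Rightarrow\ w^n_k=1.\tag{10}
$$

Put $\pi_k=\sum_{i<k}(z_i-1)$ and $q^n_k=\pi_k+w^n_k$. Constraint (8) says that $q^n_{k+1}\ge q^n_k$, with equality if $g^n_k>0$. Since $\pi_1=0$ and $0\le w^n_k\le1$, we obtain

$$
q^n_k\ge0\qquad\text{and}\qquad\pi_k\ge-1.\tag{11}
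$$

If $g^n_k>0$, let $i$ be the least index such that $g^n_i,\dots,g^n_k$ are all positive. Then $w^n_i=0$ by (10), and therefore

$$
q^n_{k+1}=q^n_i=\pi_i.\tag{12}
$$

It follows by induction that $\pi_k\le0$ for all $k$. Indeed, if $z_k=0$, then $\pi_{k+1}<\pi_k$. If $z_k>0$, then some $g^n_k$ is positive, and (12) gives $\pi_{k+1}\le\pi_i$ for some $i\le k$.

By (11), some $z_k$ is positive, so some $g^n_k$ is positive. Fix such an $n$, and take the largest $k$ with $g^n_k>0$. By (10), $w^n_{k+1}=1$. Then (12) gives $\pi_{k+1}=\pi_i-1\le-1$, so $\pi_{k+1}=-1$ by (11). Since $\pi_{k+2}\ge-1$, we have $z_{k+1}\ge1$. Complementary slackness gives

$$
\sum_m g^m_{k+1}=1\ge\sum_m g^m_k .
$$

As $g^n_{k+1}<g^n_k$, there is an $m$ with $g^m_{k+1}>g^m_k$. By (10), $w^m_{k+1}=0$. Thus $q^m_{k+1}=-1$, contradicting (11).

To obtain unit costs, replace each leaf arc by two leaf arcs of cost one. Replace each constraint by all its versions using either copy of each leaf arc. Given a CS optimal pair for this instance, assign to each original leaf variable the minimum of its two copies, and to each original dual variable the sum over its versions.

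The resulting pair is feasible. If some version of a constraint is tight, then so is the version using the minima. If a minimum is positive, then the dual constraints of both copies are tight. We would thus obtain a CS optimal pair for the original instance, which is impossible. $\square$

Row finiteness cannot be dropped from Theorem 16 either, even for intervals.

**Example 19.** Take unit costs and the constraints $\sum_{j\ge i}x_j\ge1$ for $i\in\mathbb N$. Every feasible $x$ has an infinite sum, so no constraint is tight. Complementary slackness would force $y=0$, and then $x=0$, which is infeasible.

Two cases remain undecided by these results: network matrices with finite rows, unit right-hand sides and general integer costs; and all totally unimodular, or all balanced, matrices under Assumption 1. Our proof uses unit costs essentially in (1), where it matters that a request reserves room for at most one row.
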